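\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Cooperative Security in Changing Networks:\\ Approximately Stable Bilateral Cost Sharing Takes a Linear Deposit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms that pass risks to their partners can lower their security costs by cooperating. Gopalakrishnan and Sankaranarayanan studied how to share these costs on a fixed network, and suggested that bilateral payments may also sustain cooperation as alliances form and break. We determine what this takes. In our model, the links and costs of $n$ firms follow an arbitrary sequence, changing a firm's security status costs one unit, and a coalition that leaves treats outsiders as unsecured. Over every window of time, each coalition's expected outlay must be at most its best stand-alone cost in hindsight, up to markups on running and switching costs and a \emph{deposit} per member. If the future is known, payments between current partners achieve this with no markups and a deposit of $3$. If it is unknown, the worst-case deposit is $\Theta(n)$ for every fixed running-cost markup above one. The upper bound comes from an explicit mechanism, valid for all horizons, with switching markup $O(n)$. The lower bound holds for every switching markup. Its cause is the bilateral restriction: when the horizon and costs are polynomial in $n$, a clearing house achieves a deposit and a switching markup of $O(\log^4 n)$. Bilateral payments match these markups with a deposit of $O(n\log n)$. These last two results are existence theorems.
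\end{abstract}

\section{Introduction and Related Literature}

A food retailer can guard against a contaminated ingredient by inspecting every delivery, or by paying its supplier to eliminate the problem. The second option is often cheaper, but the supplier may in turn have to pay its own suppliers. Security then rests on a chain of payments. When firms change partners, the links of such a chain need not all exist at the same time. Nor can each period be treated afresh, since bringing a firm up to a security standard, or winding that effort down, is costly. Some firms must therefore pay today for arrangements whose eventual beneficiaries are unknown.

\citet{GS} model interdependent security on a fixed network as a cooperative game. They show that a minimum cut gives the optimal strategy, and that stable cost shares exist when coalitions assume the worst about outsiders. Since firms find it hard to contract beyond their direct partners, they seek cost shares that bilateral payments can implement. They leave changing networks open, suggesting that bilateral mechanisms may be well suited to them.

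We take up this question by adding time and a unit switching cost to their private information model. A mechanism chooses the secured firms and the payments in each period, and never revises a payment. We compare what a coalition expects to pay over any window of time with the best plan that it could have followed alone in that window. The plan's running cost is multiplied by a markup $\kappa$ and its switching cost by a markup $\rho$, and each member is charged $K$. We call $K$ the \emph{deposit}, since it can be read as a sum forfeited on leaving. Table~\ref{tab} lists our results.

\begin{table}[ht]
\centering
\caption{Stability guarantees for $n$ firms and fixed $\eps>0$. The last two rows are existence results, and assume a known horizon and cost bound, both polynomial in $n$.}\label{tab}
\smallskip
\begin{tabular}{llllll}
\toprule
Future & Payments & $\kappa$ & $\rho$ & Deposit $K$ & \\
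\midrule
known & bilateral & $1$ & $1$ & $3$ & Proposition~\ref{foresight}\\
unknown & bilateral & $1+\eps$ & $O(n)$ & $O(n)$ & Theorem~\ref{upper}\\
unknown & bilateral & any & any & at least $(n-2)/(8\kappa)$ & Theorem~\ref{lower}\\
unknown & clearing house & $1+\eps$ & $O(\log^4 n)$ & $O(\log^4 n)$ & Theorem~\ref{clearing}(i)\\
unknown & bilateral & $1+\eps$ & $O(\log^4 n)$ & $O(n\log n)$ & Theorem~\ref{clearing}(ii)\\
\bottomrule
\end{tabular}
\end{table}

The second and third rows are our main result. Bilateral payments can keep all coalitions approximately stable over all windows, however long the network keeps changing and however large the costs. But the deposit must grow linearly with the number of firms, even if only two firms interact in any period. The other rows identify the cause. Neither bilateral settlement nor ignorance of the future forces a large deposit by itself. Together they do, because a firm that carries money between successive partners does not know whom it will meet next.

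Descriptively, the results show that turnover of partners can make security cooperation hard to finance even when every individual relationship is simple. Normatively, they give an explicit bilateral mechanism with an order-optimal deposit, and they quantify what an alliance gains from central settlement.

\subsection{Overview of Related Literature}

\subsubsection*{Interdependent Security.} This literature begins with \citet{KH}. Our one-period model is that of \citet{GS}, which is the closest earlier work. Their formal definition of bilateral implementability restricts which parameters a cost share may depend on. We use the requirement that motivates it, namely that money moves only between direct partners. The amounts may be computed centrally.

\subsubsection*{Cooperative Games over Time.} A charge on each member of a departing coalition defines the weak $\eps$-core of \citet{SS}. Cores that guard against departures at later dates are studied by \citet{KPP} and \citet{LS}. We know of no earlier bounds for such cores when transfers must follow the links of an unpredictably changing network. Our use of dual prices follows \citet{Owen}, and our mechanism keeps its reserves in the core of an induced subgraph game \citep{DP}.

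\subsubsection*{Online Optimization.} Minimizing total cost in our model is a metrical task system \citep{BLS}. It is a single minimum cut problem when the future is known \citep{BEK}, and the results of \citet{Sellke} give it competitive ratio $n+1$ otherwise. These results do not address who pays. Our explicit mechanism uses the telescoping argument of online gradient descent \citep{Zink} and a rank-weighted potential of the kind used for averaging systems \citep{Chaz}. Our lower bound is related in spirit to adversarial routing, where online guarantees use buffers that grow with path length \citep{ABBS}. For Theorem~\ref{clearing} we pass by minimax to a Bayesian problem and follow a posterior, an approach developed for competitive analysis by \citet{KMPS}. To follow it slowly, we combine multiscale exponential weights \citep[cf.][]{EL} with convex clustering \citep{Hock}.

\section{A Dynamic Network Security Model}

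There is a set $N$ of $n$ firms, and periods $t=1,\dots,T$. Period $t$ has nonnegative parameters $\theta_i^t$, $L_i^t$ and $\xi_{ji}^t$ for $j\ne i$. They are firm $i$'s cost of removing its intrinsic risk, its expected penalty if unsecured, and its cost of blocking risk from $j$. If $\xi^t_{ji}>0$, we call $j$ a \emph{supplier} of $i$, and the two firms \emph{partners}, in period $t$. When the set of secured firms is $X$, the \emph{running cost} of $i$ is
\[
u_i^t(X)=\begin{cases}\theta_i^t+\sum_{j\notin X}\xi_{ji}^t,& i\in X,\\ L_i^t,& i\notin X.\end{cases}
\]
A firm also pays one unit whenever its status changes. Initially no firm is secured. An \emph{instance} is the whole sequence of parameters.

\subsubsection*{Mechanisms.} In period $t$, a mechanism chooses a secured set $X_t$, possibly at random, and payments $p_{ji}^t\ge0$ from $i$ to $j$. With $X_0=\emptyset$, the \emph{outlay} of firm $i$ is
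\[
\phi_i^t=u_i^t(X_t)+\one[i\in X_t\triangle X_{t-1}]+\sum_j p_{ji}^t-\sum_j p_{ij}^t .
\]
The budget thus balances in every period. A mechanism is \emph{online} if its choices in period $t$ use only the parameters of periods $1,\dots,t$ and its own random draws. It is \emph{bilateral} if payments in each period are made only between that period's partners. A \emph{clearing house} allows payments between any two firms.

\subsubsection*{Stability.} A \emph{window} is an interval $I=\{t_1,\dots,t_2\}$ of periods. A \emph{plan} for a coalition $S$ on $I$ is a sequence of sets $Y_t\subseteq S$, $t\in I$. The restriction $Y_t\subseteq S$ expresses the worst-case belief of \citet{GS} that outsiders are unsecured. For $\kappa\ge1$ and $\rho,K\ge0$, a mechanism is \emph{$(\kappa,\rho,K)$-stable} on an instance if, for every coalition $S$, window $I$ and plan $Y$,
\begin{equation}\label{stable}
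\E\sum_{t\in I}\sum_{i\in S}\phi_i^t\ \le\ \kappa\sum_{t\in I}\sum_{i\in S}u_i^t(Y_t)+\rho\sum_{t_1<t\le t_2}|Y_t\triangle Y_{t-1}|+K|S|.
\end{equation}
The expectation is over the mechanism's draws, with the instance held fixed. For $(\kappa,\rho,K)=(1,1,0)$, these are the core inequalities for each window, with a free choice of starting state. Randomization is indispensable if $\kappa$ is to be constant. All proofs are in the electronic companion.

\begin{proposition}\label{det}
A deterministic online mechanism that is $(\kappa,\rho,K)$-stable on all instances has $\kappa\ge n+1$.
\end{proposition}

\subsubsection*{Security Levels.} Our mechanisms choose \emph{levels} $w^t\in[0,1]^N$, with $w^0=0$. They draw one threshold uniformly from $[0,1)$ at the outset, and always secure the firms whose levels exceed it. The expected switching cost of $i$ is then $|w_i^t-w_i^{t-1}|$. Its expected running cost is $\hat u_i^t(w^t)$, where for $v\in\mathbb R^N$
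\[
\hat u_i^t(v)=\theta_i^t v_i^++L_i^t(1-v_i)^++\sum_j\xi_{ji}^t(v_i-v_j)^+ .
\]
We write $\hat u^t=\sum_i\hat u_i^t$, and omit the index $t$ when the period is clear.

\section{Security Cost Sharing with Foresight}

A \emph{price system} at $w\in[0,1]^N$ consists of numbers $a_i\in[0,\theta_i]$, $b_i\in[0,L_i]$ and $f_{ji}\in[0,\xi_{ji}]$ such that
\[
a_iw_i=\theta_iw_i,\qquad b_i(1-w_i)=L_i(1-w_i),\qquad f_{ji}(w_i-w_j)=\xi_{ji}(w_i-w_j)^+ .
\]
Put $g_i=a_i-b_i+\sum_jf_{ji}-\sum_jf_{ij}$. The vectors $g$ arising in this way are exactly the subgradients of $\hat u$ at $w$. We interpret $f_{ji}$ as the price that $i$ pays for the security of $j$.

\begin{lemma}\label{prices}
For a price system at $w$, every firm $i$, and all $Y\subseteq S\subseteq N$,
\[
\hat u_i(w)+\sum_jf_{ji}w_j-\sum_jf_{ij}w_i=b_i+g_iw_i,\qquad
\sum_{k\in S}\bigl(b_k+g_k\one[k\in Y]\bigr)\le\sum_{k\in S}u_k(Y).
\]
\end{lemma}

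Prices thus reduce a comparison for a coalition to comparisons for single firms. When the future is known, they give an almost exact solution.

\begin{proposition}\label{foresight}
If the instance is known in advance, there is a deterministic bilateral mechanism that minimizes total cost and is $(1,1,3)$-stable.
\end{proposition}

\section{Bilateral Cost Sharing without Foresight}

An online mechanism will make switches that look wasteful in hindsight. They may fall on an intermediary whose stand-alone cost is zero, and which can be repaid only by its current partners. Our mechanism finances them from reserves. For $S\subseteq N$, let
\[
G_S(w)=\sum_{\{i,j\}\subseteq S}|w_i-w_j|
\]
measure the dispersion of levels in $S$. When two members move their levels toward each other by equal amounts, $G_S$ falls by at least their switching cost. We therefore keep accounting balances $r_i$ with
\begin{equation}\label{inv}
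0\le r_i\le n\ \text{ for all } i,\qquad \sum_{i\in S}r_i\ge G_S(w)\ \text{ for all } S\subseteq N.
\end{equation}
These constraints involve all pairs of firms, including firms that never meet. The main step of the analysis is that payments along current links can always restore them.

\subsubsection*{The Reserve Mechanism.} Fix $\eps>0$, and let $\gamma=\eps/2$ and $H=n/\gamma$. Start with $w=r=0$. In each period, proceed as follows.
\begin{enumerate}
\item Let the new levels $w'$ minimize $\hat u(v)+\frac H2\|v-w\|_2^2$ over $v\in\mathbb R^N$. Take a price system at $w'$ with $g=H(w-w')$ such that the arcs $(j,i)$ with $f_{ji}>0$ contain no directed cycle.
\item Find adjustments $e_{ji}\in[-\gamma f_{ji},\gamma f_{ji}]$ and reserves $r'$ such that $(r',w')$ satisfies \eqref{inv} and
\begin{equation}\label{update}
r_i'\le r_i+\gamma(a_i+b_i)-|w_i'-w_i|-\sum_je_{ji}+\sum_je_{ij}\quad\text{for all } i.
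\end{equation}
\item Each firm $i$ pays each supplier $j$ the amount $p_{ji}=f_{ji}(w_j'+\gamma)+e_{ji}$. Replace $(r,w)$ by $(r',w')$.
\end{enumerate}

\begin{theorem}\label{upper}
For every $\eps>0$, the reserve mechanism is well defined, online and bilateral, with $0\le p_{ji}^t\le(1+\eps)\xi_{ji}^t$. On every instance, of any length, it is
\[
\bigl(1+\eps,\ \ n(1+1/\eps),\ \ n(2+1/\eps)\bigr)\text{-stable}.
\]
Step 1 reduces to a convex quadratic program and step 2 to a maximum flow problem, each with $O(n^2)$ variables and constraints.
\end{theorem}

\subsubsection*{A Linear Deposit Is Necessary.} The next result applies even if partners may exchange arbitrary amounts in either direction.

\begin{theorem}\label{lower}
Let $n\ge3$ and $T\ge4n^3$. Suppose that a bilateral online mechanism is $(\kappa,\rho,K)$-stable on all instances of length $T$ with parameters in $[0,2]$ and one pair of partners per period. Then, whatever $\rho$ is,
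\[
K\ge\frac{n-2}{8\kappa}.
\]
This remains true if \eqref{stable} is required only for single firms and for $N$, and only for constant plans.
\end{theorem}

In the proof, a courier visits a row of firms in the order of a random walk. The firm at one end benefits from security, and the firm at the other end bears its cost. Efficiency forces the latter to be secured often, and individual rationality forces it to be repaid. But the courier must take on money before knowing which way it will go. On average, only $O(K/n)$ units can then cross the row per visit to the beneficiary.

Together, the two theorems show that the least achievable deposit is $\Theta(n)$ for each fixed $\kappa>1$. \citet{GS} also consider payments between firms within a given network distance. That relaxation does not reduce the order of the deposit, since in Theorem~\ref{lower} no connected component ever has more than two firms.

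\section{Multilateral Settlement}

Theorem~\ref{lower} leaves open whether the linear deposit is simply the cost of not knowing the future. The next theorem shows that it is not.

\begin{theorem}\label{clearing}
Fix $n$, $T$, $\Xi\ge1$ and $\eps\in(0,1]$, and let $\Lambda=\log(2nT\Xi)$. There exist online mechanisms that are $(1+\eps,\rho,K)$-stable on all instances of length $T$ with parameters in $[0,\Xi]$, where $\rho=O(\Lambda^4/\eps)$ and
\begin{enumerate}
\item[(i)] $K=O(\Lambda^4/\eps)$, using a clearing house;
\item[(ii)] $K=O\bigl((n\Lambda+\Lambda^4)/\eps\bigr)$, using bilateral payments $0\le p^t_{ji}\le(1+\eps)\xi^t_{ji}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

For example, take $T=4n^3$, $\Xi=2$ and $\kappa=2$. On this one class of instances, a clearing house needs a deposit of only $O(\log^4n)$, whereas every bilateral mechanism needs at least $(n-2)/16$. Part (ii) shows that, given a nearly linear deposit, bilateral payments match the markups that we obtain for the clearing house.

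\section{Concluding Remarks}

Payments between current partners can sustain approximately stable security cooperation through arbitrary changes of the network. In the worst case this takes a deposit proportional to the number of firms. Foresight reduces the deposit to a constant, and central settlement reduces it to a polylogarithm when the horizon and costs are polynomially bounded.

\smallskip
\noindent\textbf{Limitations.} Our online guarantees hold in expectation, for instances that do not react to the mechanism's draws. We assume truthfully reported parameters, equal switching costs for firms, and no switching costs for links. We do not treat free-riding under public information. The lower bound does not cover payments to former partners, and we have not determined the best dependence on $\eps$. Finally, our proof of Theorem~\ref{clearing} does not give an efficient algorithm.

\newpage
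\appendix
\begin{center}{\large\bf Electronic Companion}\end{center}

\section{Proofs for Sections 2--4}

\pf{Proposition~\ref{det}} We use the standard adversary that charges the current state \citep{BLS}. Let $N=\{1,\dots,n\}$, and set $\xi_{i,i+1}=1$ for $i<n$ in every period. Then every set other than the $n+1$ prefixes $\{1,\dots,k\}$ has running cost at least $1$. If $X_{t-1}$ is the prefix of size $k$, also set $L_1^t=1$ if $k=0$, $\theta_n^t=1$ if $k=n$, and $\xi^t_{k+1,k}=1$ otherwise. All other parameters are zero. The mechanism pays at least $1$ per period. Each period charges at most one prefix, so some prefix costs at most $T/(n+1)$ in total. Taking $S=N$ gives $T\le\kappa T/(n+1)+Kn$. Let $T\to\infty$. \done

\pf{Lemma~\ref{prices}} We have $\hat u_i(w)=a_iw_i+b_i(1-w_i)+\sum_jf_{ji}(w_i-w_j)$, which gives the identity. The left side of the inequality equals
\[
\sum_{k\in Y}a_k+\sum_{k\in S\setminus Y}b_k+\sum_{k\in Y,\,j\notin Y}(f_{jk}-f_{kj}).
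\]
Now use $a\le\theta$, $b\le L$ and $0\le f\le\xi$. \done

\pf{Proposition~\ref{foresight}} Minimize $\sum_t\bigl(\hat u^t(v^t)+\|v^t-v^{t-1}\|_1\bigr)$ with $v^0=0$. Clipping to $[0,1]$ does not increase this objective, and a uniform threshold then preserves it in expectation. Hence there is a $0/1$ minimizer $x$, which we use. By optimality, there are price systems at $x^t$ and numbers $h_i^t\in[-1,1]$ such that
\[
h_i^t(x_i^t-x_i^{t-1})=|x_i^t-x_i^{t-1}|,\qquad g_i^t=h_i^{t+1}-h_i^t,\qquad h_i^{T+1}=0.
\]
Set $p_{ji}^t=f_{ji}^tx_j^t$. By Lemma~\ref{prices}, $\phi_i^t=b_i^t+g_i^tx_i^t+|x_i^t-x_i^{t-1}|$. Let $y_i^t=\one[i\in Y_t]$. Summation by parts leaves two boundary terms, each at most $1$, and gives
\[
\sum_{t\in I}g_i^t(x_i^t-y_i^t)\le2+\sum_{t_1<t\le t_2}\bigl(|y_i^t-y_i^{t-1}|-|x_i^t-x_i^{t-1}|\bigr).
\]
A switch in period $t_1$ costs at most $1$ more. Sum over $i\in S$ and apply the inequality of Lemma~\ref{prices}. \done

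\pf{Theorem~\ref{upper}}

\step{Step 1 is feasible.} Clipping to $[0,1]^N$ increases no term of the strictly convex objective, so $w'\in[0,1]^N$. By optimality, $H(w-w')$ is a subgradient of $\hat u$ at $w'$, which yields the price system. If $f_{ji}>0$, then $w_i'\ge w_j'$. Thus $w'$ is constant on any directed cycle of such arcs, and reducing $f$ around the cycle preserves both $g$ and the price system conditions. In this way we remove all cycles.

\step{Step 2 is feasible.} For $S\subseteq N$, let $f(\partial S)$ be the sum of $f$ over arcs with exactly one end in $S$, and $f[S]$ the sum over arcs with both ends in $S$. Put $B_S=\sum_{i\in S}(a_i+b_i)+f(\partial S)$. We claim that
\begin{equation}\label{disp}
G_S(w')+\sum_{i\in S}|w_i'-w_i|\le G_S(w)+\gamma B_S.
\end{equation}
Order $S$ by increasing $w'$, breaking ties so that $j$ precedes $i$ whenever $f_{ji}>0$. Let $\sigma_i$ be the number of members before $i$ minus the number after $i$. Then $G_S(w')=\sum_{i\in S}\sigma_iw_i'$ and $G_S(w)\ge\sum_{i\in S}\sigma_iw_i$. Also $|\sigma_i|\le n-1$, and $\sigma_i-\sigma_j\ge2$ if $i,j\in S$ and $f_{ji}>0$. Therefore
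\begin{align*}
H\bigl(G_S(w')-G_S(w)\bigr)&\le-\sum_{i\in S}\sigma_ig_i\le-2f[S]+(n-1)B_S,\\
H\sum_{i\in S}|w_i'-w_i|&=\sum_{i\in S}|g_i|\le2f[S]+B_S .
\end{align*}
Adding these and dividing by $H=n/\gamma$ proves \eqref{disp}.

Let $\tilde r_i=r_i+\gamma(a_i+b_i)-|w_i'-w_i|$. By \eqref{inv} and \eqref{disp},
\begin{equation}\label{cut}
G_S(w')-\sum_{i\in S}\tilde r_i\le\gamma f(\partial S)\quad\text{for all }S.
\end{equation}
Form a flow network with a node of demand $-\tilde r_i$ for each firm $i$, and a node of demand $|w_i'-w_j'|$ for each pair $\{i,j\}$. Each pair node receives an arc of infinite capacity from each of its two firms. For each $f_{ji}$, join $i$ and $j$ by two opposite arcs of capacity $\gamma f_{ji}$. By the theorem of \citet{Gale}, a flow whose net inflow at every node is at least the demand exists if and only if every node set has total demand at most the capacity entering it. If the entering capacity is finite, the set consists of a set $S$ of firms and some pairs within $S$. So \eqref{cut} shows that such a flow exists.

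Reduce the flow into each pair node until it equals the demand. Let $r_i'$ be the total flow from $i$ to pair nodes, and $e_{ji}$ the net flow from $i$ to $j$ on the two arcs belonging to $f_{ji}$. The demand constraint at $i$ is \eqref{update}. Moreover $0\le r_i'\le n-1$. Pairs within $S$ are supplied only from $S$, so $\sum_{i\in S}r_i'\ge G_S(w')$. This restores \eqref{inv}. The bound on $e_{ji}$ gives $0\le p_{ji}\le(1+2\gamma)f_{ji}\le(1+\eps)\xi_{ji}$.

\step{Stability.} Let $\kappa=1+2\gamma$. By Lemma~\ref{prices} and \eqref{update},
\begin{align*}
\E\phi_i&\le b_i+g_iw_i'+\gamma\Bigl(a_i+b_i+\sum_jf_{ji}-\sum_jf_{ij}\Bigr)+r_i-r_i'\\
&=\kappa b_i+g_i(w_i'+\gamma)+r_i-r_i'.
\end{align*}
For a plan $Y$, put $z=\kappa\one[i\in Y_t]-\gamma$, so that $z\in\{-\gamma,1+\gamma\}$. Since $g_i=H(w_i-w_i')$,
\begin{align*}
\E\phi_i-\kappa\bigl(b_i+g_i\one[i\in Y_t]\bigr)&\le H(w_i-w_i')(w_i'-z)+r_i-r_i'\\
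&\le\tfrac H2\bigl[(w_i-z)^2-(w_i'-z)^2\bigr]+r_i-r_i'.
\end{align*}
Over a stretch of periods in which the plan keeps $i$'s status fixed, the quadratic terms telescope to at most $\frac H2[(1+\gamma)^2-\gamma^2]=n(1+1/\eps)$. The window splits into one such stretch plus one for each switch of $i$ in the plan. The reserve terms telescope over the window to at most $n$. Summing over $i\in S$ and applying the inequality of Lemma~\ref{prices} gives \eqref{stable}. \done

\pf{Theorem~\ref{lower}} Let $m=n-2$. The firms are stations $0,\dots,m$ and a courier $c$. Let $Z_0,Z_1,\dots$ be a random walk on the stations that moves up or down with probability $1/2$ each, and stays put if the move would leave $\{0,\dots,m\}$. Start it from the uniform distribution, which is stationary. The expected number of visits to each station in $T$ periods is $V=T/(m+1)\ge4n^2$.

In period $t$, the courier and station $Z_t$ supply each other, with both link costs equal to $2$. If $Z_t=0$, set $L_0^t=1$. If $Z_t=m$, set $\theta_m^t=\theta:=1/(2\kappa)$. All other parameters are zero. Write $x_k^t=\one[k\in X_t]$ and
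\[
s=\E\sum_{t=1}^Tx_m^t\one[Z_t=m],
\]
where expectations now include the walk. We bound $s$ from both sides.

\step{Efficiency.} Let $\Psi(z,x)=\sum_{k=0}^m\operatorname{sign}(k-z)x_k$, so $|\Psi|\le m$. Since $\Psi(z+1,x)-\Psi(z,x)=-x_z-x_{z+1}$, for $|z'-z|\le1$ we have
\[
\Psi(z',x)-\Psi(z,x)\le-2(z'-z)x_z+|x_{z'}-x_z|.
\]
Let $\mu_t=|x_c^t-x^t_{Z_t}|$, so that the link cost paid in period $t$ is $2\mu_t$. By the triangle inequality, $|x^t_{Z_{t+1}}-x^t_{Z_t}|$ is at most $\mu_t+\mu_{t+1}$ plus the switches of $c$ and of station $Z_{t+1}$ in period $t+1$. Replacing $x^t$ by $x^{t+1}$ changes $\Psi(Z_{t+1},\cdot)$ by at most the number of switches of the other stations. The mechanism is online, so the mean of $2(Z_{t+1}-Z_t)$ given everything up to period $t$ is $\one[Z_t=0]-\one[Z_t=m]$. Hence
\[
\E\bigl[\Psi(Z_{t+1},x^{t+1})-\Psi(Z_t,x^t)\bigr]\le\E\bigl[|X_{t+1}\triangle X_t|+\mu_t+\mu_{t+1}-x_0^t\one[Z_t=0]+x_m^t\one[Z_t=m]\bigr].
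\]
Sum over $1\le t<T$. Each visit to station $0$ at which it is unsecured incurs a penalty of $1$. So the expected total cost $C$ satisfies $V\le C+s+2m+1$. Condition \eqref{stable} for $S=N$ and $Y_t=N$ gives $C\le\kappa\theta V+Kn=V/2+Kn$. Thus
\begin{equation}\label{slow}
s\ge V/2-Kn-2m-1 .
\end{equation}

\step{Individual rationality.} Let $\bar\phi_k^t$ be the expectation of $\phi_k^t$ given the walk. It depends only on $Z_1,\dots,Z_t$. Every firm $k\ne0$, including the courier, can remain unsecured at no cost. By \eqref{stable}, for every realization of the walk,
\[
R_k^t:=K-\max_{0\le t'\le t}\ \sum_{\tau=t'+1}^t\bar\phi_k^{\tau}\ \in[0,K].
\]
Also $R_k^t\le R_k^{t-1}-\bar\phi_k^t$. Weight these quantities by position:
\[
W_t=\frac1m\Bigl(\sum_{k=1}^mkR_k^t+Z_tR_c^t\Bigr)\in[0,Kn].
\]
The only payments in period $t$ are between two firms of equal weight $Z_t/m$, so they cancel. Running and switching costs are nonnegative, and station $m$ has weight $1$. Therefore
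\[
\E[W_t-W_{t-1}]\le\frac1m\E\bigl[(Z_t-Z_{t-1})R_c^{t-1}\bigr]-\theta\,\E\bigl[x_m^t\one[Z_t=m]\bigr].
\]
Since $R_c^{t-1}$ is determined before the step is taken, the first term is at most $\frac K{2m}\Pr(Z_{t-1}=0)$. Summing gives
\begin{equation}\label{sup}
\theta s\le Kn+\frac{KV}{2m}.
\end{equation}

Suppose that $K<m/(8\kappa)$. Then $Kn+2m+1\le n^2/8+2n\le n^2\le V/4$, and \eqref{slow} gives $\theta s\ge V/(8\kappa)$. But \eqref{sup} gives $\theta s<V/(32\kappa)+V/(16\kappa)$, a contradiction. \done

\section{Two Tracking Lemmas}

Conditional probabilities can have large total variation over time. We replace them by slowly moving approximations that still respect differences between firms. Throughout this section, $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ is a filtration on a finite probability space, $\E_t$ is expectation given $\mathcal F_t$, $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. Logarithms are natural, implied constants are absolute, and notation inside the proofs is local.

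\begin{lemma}\label{track}
Let $(Q_v)_{v\in V}$ be $M\ge2$ random variables with values in $\{0,1\}$, one of which is $Q_o\equiv0$. Let $d_t(u,v)=\E_t|Q_u-Q_v|$ and $\Gamma=\log(M/\delta)$. There are $\mathcal F_t$-measurable $z_t(v)$, with $z_t(o)=0$, such that:
\begin{enumerate}
\item[(a)] $|z_t(u)-z_t(v)-\E_t(Q_u-Q_v)|\le\alpha\,d_t(u,v)+\delta$ for all $u,v,t$;
\item[(b)] for every fixed sequence $v_0=o,v_1,\dots,v_T$, with $U=\delta T+\E\sum_{t=1}^T|Q_{v_t}-Q_{v_{t-1}}|$,
\[
\E\sum_{t=1}^T|z_t(v_t)-z_{t-1}(v_{t-1})|=O(\Gamma^4U/\alpha).
\]
\end{enumerate}
\end{lemma}

\pf{Lemma~\ref{track}} We write $\E_tQ_a=d_t(a,o)$ as a telescoping sum along a random chain of increasingly distant points, and update each term only when it has become inaccurate.

\step{1. Construction.} Let $r_j=2^{j-1}\delta$ for $1\le j\le J$, where $J$ is least with $r_J\ge1$. Then $2\le J=O(\Gamma)$ and $r_J<2$. Put $\eta=\alpha/(6J)\le1/12$. Let $\nu$ be the distribution with mass $\delta/M$ on each $v\ne o$ and the rest on $o$. Thus $\nu\ge e^{-\Gamma}$ everywhere and $\nu(o)\ge1-\delta$.

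The process $f_t(b,b',c)=d_t(b,c)-d_t(b',c)$ is a martingale with $|f_t|\le d_t(b,b')$. For each triple and each scale $k$, keep a \emph{stored value} $\ell_t^k(b,b',c)$. It starts at $f_0$, is reset to $f_t$ if $|f_t-\ell^k_{t-1}|>\eta r_k$, and is otherwise unchanged. Define, by induction on $j$,
\[
D_t^j(a,c)=\Bigl\langle\sum_{k=1}^j\ell_t^k(b_{k-1},b_k,c)\Bigr\rangle,\qquad
P_t^j(a,c)=\nu(c)\exp\frac{C_t^j(a)-D_t^j(a,c)}{r_j}.
\]
Here $b_0=a$, $b_j=c$, and the brackets average over independent $b_k\sim P_t^k(a,\cdot)$ for $0<k<j$. The number $C_t^j(a)$ makes $P_t^j(a,\cdot)$ a probability distribution. Set $z_t(a)=D_t^J(a,o)-D_t^J(o,o)$.

With $f_t$ in place of $\ell_t^k$, the sum equals $d_t(a,c)$ for every choice of the $b_k$. So $D_t^j-d_t$ is the average of a sum of errors, of which the $k$th is at most $\eta r_k$ in absolute value. This has two consequences.
\begin{enumerate}
\item[(P1)] $|D_t^j-d_t|\le2\eta r_j$. Hence $P_t^j(a,\cdot)$ is pointwise within a factor $e^{4\eta}$ of the distribution $\mu_t^j(a,c)\propto\nu(c)e^{-d_t(a,c)/r_j}$.
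\item[(P2)] Changing the law of each $b_k$ by $\Delta_k$ in $\ell_1$ norm changes the average by at most $3\eta\sum_{k<j}r_k\Delta_k$. Indeed, $b_k$ occurs only in the errors at scales $r_k$ and $2r_k$.
\end{enumerate}

\step{2. Changing the point.} Fix $t$ and $a,a'\in V$. Let $\Delta_k=\|P^k(a,\cdot)-P^k(a',\cdot)\|_1$ and
\[
s_j=d(a,a')+2\eta\delta+3\eta\sum_{k<j}r_k\Delta_k .
\]
Changing $b_0$ alters the first error by at most $2\eta\delta$. By (P2), the values of $D^j-d$ at $(a,c)$ and $(a',c)$ therefore differ by at most $s_j-d(a,a')$, and those of $D^j$ by at most $s_j$. Perturbing the exponents of a normalized exponential distribution by at most $x$ moves it by at most $x$ in $\ell_1$, because the norm of its derivative is the mean absolute deviation of the perturbation. Thus $r_j\Delta_j\le s_j$ and $s_{j+1}\le(1+3\eta)s_j$. As $(1+3\eta)^J\le1+\alpha$, we get $s_j\le(1+\alpha)d(a,a')+\delta$. This proves (a), and also
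\begin{equation}\label{lip}
|D^j(a,c)-D^j(a',c)|,\ \ |C^j(a)-C^j(a')|\ \le\ 2d(a,a')+\delta .
\end{equation}
By (P1), each $P^k(o,\cdot)$ has mass at most $e^{4\eta}\delta\le1.4\,\delta$ outside $o$. The stored values at $(o,o,o)$ are exact. Hence
\begin{equation}\label{base}
|D^j(o,o)|=O(\delta),\qquad |C^j(o)|=\Bigl|D^j(o,o)+r_j\log\frac{P^j(o,o)}{\nu(o)}\Bigr|=O(\delta).
\end{equation}

\step{3. Movement of the stored values.} Fix the sequence $(v_t)$. For $k\le j$, let
\[
A_{jk}=\E\sum_{t=1}^T\bigl\langle|\ell_t^k-\ell_{t-1}^k|(b_{k-1},b_k,b_j)\bigr\rangle,
\]
where $b_0=a=v_{t-1}$ and $b_i\sim P_{t-1}^i(a,\cdot)$ independently for $1\le i\le j$. We claim that
\begin{equation}\label{A}
A_{jk}=O(\Gamma^2U/\eta).
\end{equation}
At most three of the $b_i$ matter, so by (P1) we may draw them from $\mu^i_{t-1}(a,\cdot)$ at the cost of a constant factor. We will use the crude bound
\begin{equation}\label{crude}
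\E_{t-1}|\ell_t^k-\ell_{t-1}^k|(b,b',c)\le2d_{t-1}(b,b')+2\eta r_k .
\end{equation}
The mean of $e^{d(a,b)/r_1}$ under $\mu^1(a,\cdot)$ is at most $1/\nu(a)\le e^\Gamma$. By Jensen's inequality, the mean of $d(a,b)$ is at most $\Gamma\delta$. So \eqref{crude} gives $A_{j1}=O(\Gamma\delta T)$.

Now let $k\ge2$. For a tuple $h=(b_i)_{i\in\{k-1,k,j\}}$, put $\nu(h)=\prod_i\nu(b_i)$ and $\mathcal E(h)=\sum_id(a,b_i)/r_i$. Its probability is $\mu(h)=\nu(h)e^{-\mathcal E(h)}/Z$, and the tuple with all entries $a$ shows that $Z\ge e^{-3\Gamma}$. Let $F$ and $l$ be the values of $f/r_k$ and $\ell^k/r_k$ at $(b_{k-1},b_k,b_j)$. Then $|F|\le\mathcal E$ and $|F-l|\le\eta$. Put $R=8\Gamma$. Call $h$ \emph{near} in step $t$ if $\mathcal E(h)\le R-1$ at time $t-1$. By \eqref{crude}, the other tuples contribute at most
\[
r_ke^{3\Gamma}\sup_{u>R-1}e^{-u}(2u+1)=O(\delta)
\]
in each step.

For the near tuples we use a potential. Let $g(u)=u^2/2$ for $|u|\le R$ and $g(u)=R|u|-R^2/2$ otherwise. Its tangent $\tau_l(F)=g(l)+g'(l)(F-l)$ satisfies $-\eta^2/2\le\tau_l(F)\le g(F)\le R|F|$. Define
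\[
\mathcal E^*=\mathcal E-\frac{\tau_l(F)}{R^2},\qquad Z^*=\sum_h\nu(h)e^{-\mathcal E^*(h)},\qquad \mu^*=\frac{\nu e^{-\mathcal E^*}}{Z^*},\qquad \Psi=-\log Z^* .
\]
Then $(1-1/R)\mathcal E\le\mathcal E^*\le\mathcal E+\eta^2/(2R^2)$, so $\Psi\ge0$. Jensen's inequality gives $Z^*\le Z^{1-1/R}\le e^{3/8}Z$, and hence $\mu^*\ge\mu/2$. At time $0$ we have $a=o$, and the tuple with all entries $o$ gives $\Psi\le-3\log\nu(o)\le6\delta$.

Advance from $t-1$ to $t$ with $a$ fixed, using primes for new values. If $l$ is also held fixed, $\mathcal E^*$ is affine in martingales, so its conditional mean does not change. A reset then lowers it by $(g(F')-\tau_l(F'))/R^2\ge0$. For a near tuple, $|l|\le R-\eta$. The convex function $g-\tau_l$ thus vanishes at $l$ and equals $\eta^2/2$ at $l\pm\eta$, so the decrease is at least $\eta|l'-l|/(2R^2)$. Since $\Psi$ is concave in $\mathcal E^*$ with gradient $\mu^*$,
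\[
\E_{t-1}\Psi'\le\Psi-\frac{\eta}{4R^2}\sum_{h\text{ near}}\mu(h)\,\E_{t-1}|l'-l| .
\]
Next move $a$ from $v_{t-1}$ to $v_t$. This changes each $\mathcal E^*(h)$, and hence $\Psi$, by at most $4d_t(v_{t-1},v_t)/r_k$. Summing over $t$, the near tuples contribute at most $r_k(4R^2/\eta)(6\delta+4U/r_k)$. This proves \eqref{A}.

\step{4. Movement of the distributions.} In step $t$, let $P,D,C$ denote $P^j(a,\cdot),D^j(a,\cdot),C^j(a)$ at time $t-1$, where $a=v_{t-1}$. Primes denote the same quantities at time $t$, with the same $a$. Put
\[
\beta=\sum_cP(c)|D'(c)-D(c)|,\qquad B_j=\E\sum_t\beta,\qquad W_j=r_j\,\E\sum_t\|P'-P\|_1 .
\]
Update the stored values first and the laws of the $b_k$ second. By (P2),
\begin{equation}\label{B}
B_j\le\sum_{k\le j}A_{jk}+3\eta\sum_{k<j}W_k .
\end{equation}
Jensen's inequality gives $C'-C\le\beta$, so $(C-C')^+\le C-C'+\beta$. Therefore
\[
r_j\|P'-P\|_1\le2r_j\sum_cP(c)\Bigl(\log\frac{P(c)}{P'(c)}\Bigr)^+\le2\beta+2(C-C')^+\le4\beta+2(C-C').
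\]
The sum of $C-C'$ over $t$ is $C_0^j(o)-C_T^j(v_T)+\sum_t\bigl(C_t^j(v_t)-C_t^j(v_{t-1})\bigr)$. Its expectation is $O(U)$ by \eqref{lip}, \eqref{base} and $\E\,d_T(v_T,o)\le U$. Thus $W_j\le4B_j+O(U)$. Substituting this and \eqref{A} into \eqref{B}, induction on $j$ gives
\[
B_J\le(1+12\eta)^J\,O(J\Gamma^2U/\eta)=O(\Gamma^4U/\alpha).
\]
As $r_J\ge1$, (P1) gives $P^J(a,o)\ge e^{-2}/2$. So $\E\sum_t|D_t^J(v_{t-1},o)-D_{t-1}^J(v_{t-1},o)|=O(B_J)$. Moving from $v_{t-1}$ to $v_t$, and subtracting $D_t^J(o,o)$, add $O(U)$ by \eqref{lip} and \eqref{base}. This proves (b). \done

The second lemma also preserves the order of the conditional probabilities. Its factor $k$ is the source of the factor $n$ in Theorem~\ref{clearing}(ii).

\begin{lemma}\label{order}
Let $\Pi_{i,t}\in\{0,1\}$ be random variables for $1\le i\le k$ and $0\le t\le T$, with $\Pi_{i,0}=0$. Let $\pi_{i,t}=\E_t\Pi_{i,t}$. There are $\mathcal F_t$-measurable $\bar\pi_{i,t}$ such that at all times
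\[
e^{-2\alpha}(\pi_i+\delta)\le\bar\pi_i\le\pi_i+\delta,\qquad \bar\pi_j-\bar\pi_i\le(\pi_j-\pi_i)^+,
\]
and
\[
\E\sum_{i,t}|\bar\pi_{i,t}-\bar\pi_{i,t-1}|=O\Bigl(\frac k\alpha\log\frac1\delta\Bigr)\Bigl(k\delta+\E\sum_{i,t}|\Pi_{i,t}-\Pi_{i,t-1}|\Bigr).
\]
\end{lemma}

\pf{Lemma~\ref{order}} Let $s=\alpha/k$ and $y_i=\pi_i+\delta$. Keep a stored value $\ell_i$, initially $\delta$, and reset it to $y_i$ whenever $|\log(y_i/\ell_i)|>s$. The potential $\ell_i-y_i\log\ell_i$ starts at $O(\delta\log(1/\delta))$ and is always at least $y_i-y_i\log y_i\ge0$. With $\ell_i$ held fixed, its expected increase in step $t$ is at most $\log(1/\delta)\,\E|\Pi_{i,t}-\Pi_{i,t-1}|$. A reset lowers it by $\int_{\ell_i}^{y_i}\log(u/\ell_i)\,du\ge s|y_i-\ell_i|/4$. Hence the $\ell_i$ satisfy the claimed bound on movement.

Let $x_i=\log\ell_i$. Let $v$ minimize $\frac12\|v-x\|_2^2+s\sum_{i<j}|v_i-v_j|$, and put $\bar\pi_i=e^{v_i-\alpha}$. By optimality,
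\[
v_i=x_i-s\sum_{j\ne i}\sigma_{ij},
\]
where $\sigma_{ij}=-\sigma_{ji}\in[-1,1]$ and $\sigma_{ij}=1$ if $v_i>v_j$. So $|v_i-\log y_i|\le\alpha$, which gives the first pair of bounds, and $\bar\pi_i\le e^{x_i}$. If $v_j>v_i$, then $\sigma_{jh}\ge\sigma_{ih}$ for all $h\ne i,j$, and so $v_j-v_i\le x_j-x_i-2s\le\log(y_j/y_i)$. In that case $\bar\pi_j-\bar\pi_i\le y_j(1-y_i/y_j)=\pi_j-\pi_i$.

Finally, $v$ is a continuous, piecewise affine function of $x$. Summing the optimality conditions over a block of equal coordinates shows that, on each piece, their common value is the block average of $x$ plus a constant. Along the segment between two successive values of $x$, we therefore have $\sum_i|d\bar\pi_i|\le\sum_i\bar\pi_i|dx_i|\le\sum_i|de^{x_i}|$. Thus $\bar\pi$ moves no more than $\ell$ in $\ell_1$ norm. \done

\section{Analysis of Multilateral Settlement}

\pf{Theorem~\ref{clearing}}

\step{Reduction to a prior.} A \emph{rule} assigns levels $w\in[0,1]^N$ and payments to each history of parameters. We require $0\le p_{ji}\le9n^2\Xi$ for part (i), and $0\le p_{ji}\le(1+\eps)\xi_{ji}$ for part (ii). The rules form a convex set, compact in the product topology, and each gives an online mechanism by the threshold construction. A \emph{test} consists of an instance, a nonempty coalition $S$, a window $I$ and a plan $Y$. Its \emph{excess} is the left side of \eqref{stable} minus the right side. This is a continuous convex function of finitely many coordinates of the rule.

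It suffices to find, for each finitely supported distribution on tests, a rule with expected excess at most zero. The minimax theorem for continuous convex--concave functions on compact convex sets \citep{Sion} then gives, for any finite set of tests, one rule with nonpositive excess on all of them. Compactness gives one rule for all tests.

Fix such a distribution, and let $\mathcal F_t$ be generated by the parameters of periods $1,\dots,t$. Put
\begin{gather*}
\Pi_{i,t}=\one[t\in I,\ i\in S],\qquad Q_{i,t}=\one[t\in I,\ i\in Y_t],\\
\pi_i=\E_t\Pi_{i,t},\qquad q_i=\E_tQ_{i,t},\qquad k_{ji}=\E_t(Q_{i,t}-Q_{j,t})^+ .
\end{gather*}
Write $\Delta$ for the change from the previous period. The expected outlay of the coalition and the expected running cost of its plan are, respectively,
\begin{gather}
\E\sum_t\Bigl[\sum_i\pi_i\bigl(\hat u_i(w)+|\Delta w_i|\bigr)+\sum_{i,j}p_{ji}(\pi_i-\pi_j)\Bigr],\label{outlay}\\
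\E\sum_t\sum_i\Bigl[\theta_iq_i+L_i(\pi_i-q_i)+\sum_j\xi_{ji}k_{ji}\Bigr].\label{plan}
\end{gather}

Let $\alpha=\eps/10$, $\lambda=(1+\alpha)/(1-\alpha)$ and $\delta=1/(8n^2T\Xi)$. Then $e^{2\alpha}\le\lambda\le4/3$ and $\lambda^2\le1+\eps$. Apply Lemma~\ref{track} to the $nT$ variables $Q_{i,t}$ and the zero variable, so that $\Gamma=O(\Lambda)$. Set $\bar q_i=(z_t(i,t)+\delta)/(1-\alpha)$. Part (a) gives
\begin{equation}\label{qbar}
q_i\le\bar q_i\le\lambda q_i+3\delta,\qquad \bar q_i-\bar q_j\le\lambda k_{ji}+2\delta .
\end{equation}
Apply part (b) to the sequence $o,(i,1),\dots,(i,T)$ for each $i$. Since $n\delta T\le1\le|S|$,
\begin{equation}\label{qmove}
\E\sum_{t\ge2}\sum_i|\Delta\bar q_i|=O(\Lambda^4/\eps)\ \E\Bigl[|S|+\sum_{t_1<t\le t_2}|Y_t\triangle Y_{t-1}|\Bigr].
\end{equation}

\step{Part (ii).} Apply Lemma~\ref{order} to all $n$ firms. Each $\Pi_{i,\cdot}$ changes at most twice, and only if $i\in S$. So the total expected movement of the $\bar\pi_i$ is $O(n\Lambda/\eps)\E|S|$. Choose
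\[
w_i=\min\{1,\bar q_i/\bar\pi_i\},\qquad p_{ji}=\lambda\xi_{ji}\one[\pi_j>\pi_i].
\]
Using $\pi_i\le\lambda\bar\pi_i$, $\bar\pi_i\le\pi_i+\delta$ and \eqref{qbar}, we obtain
\begin{equation}\label{four}
\begin{aligned}
\pi_iw_i&\le\lambda\bar q_i\le\lambda^2q_i+4\delta,\\
\pi_i(1-w_i)&\le\lambda(\bar\pi_i-\bar q_i)^+\le\lambda(\pi_i-q_i)+4\delta,\\
\pi_i(w_i-w_j)^+&\le\lambda^2k_{ji}+\lambda(\bar\pi_j-\bar\pi_i)^++4\delta,\\
\pi_i|\Delta w_i|&\le\lambda\bigl(|\Delta\bar q_i|+2|\Delta\bar\pi_i|\bigr)\qquad(t\ge2).
\end{aligned}
\end{equation}
For the third line, if $w_i>w_j$ then $\bar\pi_jw_j=\bar q_j$, and so $\bar\pi_i(w_i-w_j)\le\bar q_i-\bar q_j+w_j(\bar\pi_j-\bar\pi_i)$. For the fourth, use $\bar\pi_i\Delta w_i=\Delta\min\{\bar q_i,\bar\pi_i\}-w_i^{t-1}\Delta\bar\pi_i$.

Insert \eqref{four} into \eqref{outlay}. Each payment contributes $-\lambda\xi_{ji}(\pi_j-\pi_i)^+$. By Lemma~\ref{order}, this offsets the term $\lambda\xi_{ji}(\bar\pi_j-\bar\pi_i)^+$. The terms $4\delta$ contribute at most $4\delta T(n^2+n)\Xi\le1$, and switches in the first period at most $\E|S|$. What remains is at most $\lambda^2$ times \eqref{plan}, plus a constant times the movement of $\bar q$ and $\bar\pi$. By \eqref{qmove}, the expected excess is nonpositive for the stated $\rho$ and $K$.

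\step{Part (i).} Choose a firm $i_0$ minimizing $\Pr(i_0\in S)$, so that $n\Pr(i_0\in S)\le\E|S|$. Apply Lemma~\ref{order} to this firm alone, with $k=1$, and use its output as $\bar\pi_i$ for every $i$. The total expected movement of these $n$ copies is $O(\Lambda/\eps)\E|S|$. Define $w$ as before, and let $\omega=\max_i\pi_i-\min_i\pi_i$.

Now $\pi_i\le\lambda\bar\pi_i+\omega$ and $\bar\pi_i\le\pi_i+\delta+\omega$. So each final bound in \eqref{four} holds after adding $3\omega$, and the terms $(\bar\pi_j-\bar\pi_i)^+$ vanish. The additions contribute at most $3\omega\bigl((n^2+n)\Xi+n\bigr)\le9n^2\Xi\,\omega$ per period to \eqref{outlay}. If $\omega>0$, let a firm with the least $\pi_i$ pay $9n^2\Xi$ to a firm with the greatest. This contributes $-9n^2\Xi\,\omega$ and offsets them. The remaining terms are bounded as in part (ii), now with $K=O(\Lambda^4/\eps)$. \done

\end{document}
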